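# On the creation and suppression of chaos by cross-coupling of Rulkov neural maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-coupling of Rulkov maps, introduced by Disca, preserves the Devaney chaos of two identical neurons. We ask whether chaos of the pair has to come from the neurons, and we show that it does not. For $\mu\le 1/4$ and $\sigma\le-2\alpha^{1/3}$, we prove that the Rulkov map is silent, i.e. its rest state is globally asymptotically stable. Nevertheless, two copies of such a neuron form a chaotic pair, with topological entropy exactly $\log 2$, if $|\sigma|\le\alpha/(2+\mu)-1$. The threshold is sharp up to an additive constant, since the pair is silent if $|\sigma|\ge\alpha/(2+\mu)+1$. For suitable pairs of different silent neurons, we obtain a strange attractor with an SRB measure for a set of currents of positive measure. Finally, we exhibit two different chaotic neurons, one of them outside the slow regime, whose cross-coupling is silent.

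**Keywords:** coupled Rulkov neural maps; global stability; Devaney chaos; SRB measure; Smale paradox

**MSC 2020:** 37D45; 37N25; 39A30; 39A33

## 1. Introduction

Map-based neurons make it possible to study how the activity of a circuit depends on that of its cells with very few variables [1]. One of the most used is the Rulkov map [2]

$$
R:\quad\begin{cases}x_{n+1}=\alpha f(x_n)+y_n\\ y_{n+1}=y_n-\mu(x_n-\sigma),\end{cases}\qquad f(x)=\frac1{1+x^2},\tag{1}
$$

where $\alpha>0$, $\mu\in(0,1)$ and $\sigma\in\mathbb R$. The classical regime is $\mu\ll1$. For some parameters, (1) has a snap-back repeller [3].

Disca [4] recently proposed to couple two such neurons by exchanging the arguments of their nonlinearities. He studied how a snap-back repeller of (1) passes to the cross-coupling of two identical neurons, and he observed numerically a potential strange attractor. In these results the chaos of the pair is traced to that of a neuron.

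In this work we ask the converse question: *does a chaotic pair need a chaotic neuron?* The answer is negative even for identical neurons in the classical regime. If $\mu\le1/4$ and $\sigma\le-2\alpha^{1/3}$, every orbit of (1) converges to rest. We determine the asymptotic dynamics of two cross-coupled copies for all these parameters with $\big||\sigma|-\alpha/(2+\mu)\big|\ge1$. Above this window the pair is silent, and below it the pair has entropy $\log2$. For certain different silent neurons with $\alpha$ large, the new chaos is observed on a set of initial conditions of positive volume. We also give an example in which the coupling destroys all the chaos of two different neurons.

The question goes back to Smale [5], who made two globally stable cells oscillate through diffusion. Chaotic versions were proved by Drubi, Ibáñez and Rodríguez [6] for two Brusselators and by Nijholt, Pereira, Queiroz and Turaev [7] for networks. Both works tune the diffusion and unfold a degenerate equilibrium. Our mechanism is global: there is no coupling strength to tune, and the rest state of the identical pair remains stable. For Rulkov neurons, the closest result known to us is numerical. Le [8] found long chaotic transients for two electrically coupled, regularly spiking copies of the piecewise model. In the opposite direction, Almeida, Peralta-Salas and Romera [9] showed that alternating two chaotic quadratic maps can produce a stable periodic orbit.

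The paper is organized as follows. In Section 2 we rewrite the coupling as a feedback loop. In Section 3 we give conditions for a neuron to be silent and prove the main theorem. In Section 4 we construct the strange attractor. In Section 5 we prove the suppression of chaos. Section 6 contains our conclusions, and Appendix A contains three elementary estimates used in the main proof.

## 2. Cross-coupling of Rulkov maps as a feedback loop

The *cross-coupling* [4] of two neurons with parameters $(\alpha,\mu,\sigma)$ and $(\beta,\nu,\rho)$ is

$$
C:\quad\begin{cases}x_{n+1}=\alpha f(z_n)+y_n\\ y_{n+1}=y_n-\mu(x_n-\sigma)\\ z_{n+1}=\beta f(x_n)+\omega_n\\ \omega_{n+1}=\omega_n-\nu(z_n-\rho).\end{cases}\tag{2}
$$

The maps $R$ and $C$ have unique fixed points $p_0$ and $\tilde p_0$.

**Definition 1.** One of these maps is *silent* if its fixed point is globally asymptotically stable. It is *chaotic* if it has a compact invariant set on which it is Devaney chaotic and has positive topological entropy. A *complete orbit* is a bounded orbit indexed by $n\in\mathbb Z$.

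The matrix
$$A_\mu=\begin{pmatrix}0&1\\-\mu&1\end{pmatrix}$$
has spectral radius less than $1$ for every $\mu\in(0,1)$. Hence each of the maps $T=R,C$ is a bounded perturbation of a linear contraction. In an adapted norm, a large closed ball $B$ is absorbing and forward invariant (compare [4, Theorem 1]). The *global attractor* $\bigcap_n T^n(B)$ is the union of the complete orbits. If the fixed point is the only complete orbit, then $\operatorname{diam}T^n(B)\to0$, so $T$ is silent.

Let $g_k=(A_\mu^{k-1})_{11}$ and $h_k=(A_\nu^{k-1})_{11}$. Then

$$
g_1=1,\quad g_2=0,\quad g_{k+2}=g_{k+1}-\mu g_k,\qquad \sum_{k\ge1}g_kt^k=\frac{t(1-t)}{1-t+\mu t^2}.
$$

By variation of constants, the complete orbits of $C$ correspond to the bounded solutions of

$$
x_n=\sigma+\alpha\sum_{k\ge1}g_kf(z_{n-k}),\qquad z_n=\rho+\beta\sum_{k\ge1}h_kf(x_{n-k}).\tag{3}
$$

The slow variables are recovered from (2). The complete orbits of $R$ correspond to the first equation with $z=x$.

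Evaluating the generating function at $t=\pm1$ gives

$$
\sum_{k\text{ odd}}g_k=\theta,\qquad\sum_{k\text{ even}}g_k=-\theta,\qquad\theta:=\frac1{2+\mu}.\tag{4}
$$

If $\mu\le1/4$, the eigenvalues $\lambda_\pm$ of $A_\mu$ are positive, and $g_k=-\mu\sum_{i+j=k-3}\lambda_+^i\lambda_-^j$ for $k\ge3$. Therefore

$$
g_k<0\ \ (k\ge3),\qquad\mu=|g_3|\ge|g_4|\ge\cdots,\qquad\sum_{k\ge3}|g_k|=1,\qquad\|g\|_1=2.\tag{5}
$$

In this regime a spike excites its target at the next step and inhibits it from the third step on.

## 3. Creation of Devaney chaos under cross-coupling

### 3.1. Silent neurons and symbolic orbits

The first lemma is the classical small-gain argument.

**Lemma 1.** *Let $I,J$ be intervals. If $\alpha\|g\|_1\sup_I|f'|<1$, then $R$ has at most one complete orbit with $x_n\in I$ for all $n$. If $\alpha\beta\|g\|_1\|h\|_1\sup_I|f'|\sup_J|f'|<1$, then $C$ has at most one complete orbit with $(x_n,z_n)\in I\times J$ for all $n$.*

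*Proof.* Subtract the equations (3) for two orbits and take suprema over $n$. ∎

In the rest of this section we write
$$F=\alpha f,\qquad S=-\sigma,\qquad\tau=\alpha^{1/3},\qquad d=4^{1/3}\tau.$$
If $S\ge2\tau$, then

$$
F(d)<\frac d4,\qquad d+F(d)<S,\qquad\sup_{x\le-d}|F'(x)|<\frac12.\tag{6}
$$

Indeed, $F(x)<\alpha/x^2$, $|F'(x)|<2\alpha/|x|^3$ and $\frac54 4^{1/3}<2$.

**Proposition 1.** *Let $\mu\in(0,1/4]$. The map $R$ is silent if $\alpha<4/(3\sqrt3)$, and also if $\sigma\le-2\alpha^{1/3}$.*

*Proof.* The first case follows from Lemma 1, because $\max|f'|=3\sqrt3/8$.

In the second case, consider a complete orbit. By (3) and (5), $x_{n+1}\le-S+F(x_n)$. By (6), $x_n\le-d$ then implies $x_{n+1}\le-d$. The sums
$$\sum_{n=-m}^{-1}(x_n-\sigma)=\frac{y_{-m}-y_0}{\mu}$$
are bounded and $\sigma<-d$, so $x_n\le-d$ at arbitrarily early times. Hence $x_n\le-d$ for all $n$, and Lemma 1 applies. ∎

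The second lemma turns a coding of orbits into chaos.

**Lemma 2.** *Let $\Sigma$ be the two-sided full shift on $m\ge2$ symbols. Let $\pi\colon\Sigma\to\mathbb R^k$ be continuous, with $T^N\circ\pi=\pi\circ\mathrm{shift}$ for a continuous map $T$. Suppose that the symbol $\varepsilon_0$ is a continuous function of the point $\pi(\varepsilon)$. Then $T$ is Devaney chaotic on $\Lambda=\bigcup_{j=0}^{N-1}T^j\pi(\Sigma)$, with entropy $(\log m)/N$.*

*Proof.* The map $T|_\Lambda$ is a factor of the tower of height $N$ over $\Sigma$. So it is transitive, it has dense periodic points, and its entropy is at most $(\log m)/N$. The one-sided full shift is a factor of $T^N|_{\pi(\Sigma)}$, which gives the opposite inequality. Since $\Lambda$ is infinite, sensitivity follows from [10]. ∎

In both applications below, $\pi(\varepsilon)$ comes from the unique solution of a system of equations in a fixed product of compact intervals. The equations are preserved by coordinatewise limits, so uniqueness implies that $\pi$ is continuous and equivariant.

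### 3.2. The main theorem

**Theorem 1.** *Let $\mu\in(0,1/4]$, $\alpha>0$ and $\sigma\le-2\alpha^{1/3}$, so that $R$ is silent. Let $C$ be the cross-coupling of $R$ with itself, and let $\theta=1/(2+\mu)$. Then $\tilde p_0$ is asymptotically stable, and the following hold.*

1. *If $|\sigma|\ge\theta\alpha+1$, then $C$ is silent.*
2. *If $|\sigma|\le\theta\alpha-1$, then $C$ is Devaney chaotic on a compact invariant set $\Lambda$ disjoint from the diagonal $(x,y)=(z,\omega)$. Every orbit converges either to $\tilde p_0$ or to $\Lambda$. The topological entropy of $C$ on its global attractor is $\log2$.*
3. *If $\theta\alpha=|\sigma|+1/(4|\sigma|)$, then $C$ has an attracting orbit of period two.*

*Proof.* The eigenvalues at $\tilde p_0$ are the roots of the two polynomials $t^2-(1+a)t+a+\mu$ with $a=\pm F'(\sigma)$. By (6), $|a|<1/2$. Both polynomials are positive at $t=\pm1$ and $|a+\mu|<1$, so all the roots lie in the open unit disk.

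*Step 1: the two strands.* Given a complete orbit, set
$$
(\xi_n,\eta_n)=\begin{cases}(x_n,z_n),&n\text{ even},\\(z_n,x_n),&n\text{ odd},\end{cases}\qquad U_n=F(\xi_n),\quad V_n=F(\eta_n).
$$
Define two positive operators on bounded sequences by
$$
(PU)_n=\sum_{k\ge3\text{ odd}}|g_k|U_{n-k},\qquad(QU)_n=\sum_{k\text{ even}}|g_k|U_{n-k}.
$$
By (4) and (5), $P1=1-\theta$ and $Q1=\theta$. The system (3) becomes

$$
\begin{aligned}\xi_n&=-S+U_{n-1}-(PU)_n-(QV)_n,\\ \eta_n&=-S+V_{n-1}-(PV)_n-(QU)_n.\end{aligned}\tag{7}
$$

As in Proposition 1, a strand that enters $(-\infty,-d]$ stays there. The past averages of $\xi_n+\eta_n=x_n+z_n$ tend to $2\sigma<-2d$. So at least one strand is $\le-d$ at arbitrarily early times, and hence at all times. After exchanging the neurons if necessary, we assume that $\eta_n\le-d$ for all $n$.

We call the orbit *active* if $\xi_n>-d$ for all $n$. If it is not active, both strands are eventually $\le-d$. Its $\omega$-limit set then consists of complete orbits with $x_n,z_n\le-d$ for all $n$. By Lemma 1 and (6), such an orbit converges to $\tilde p_0$.

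Let $\Lambda$ be the union of the active orbits. The $\omega$-limit set of any point is a union of complete orbits. If one of them is not active, this set contains the sink $\tilde p_0$ and therefore equals $\{\tilde p_0\}$. We conclude that

$$
\text{every }\omega\text{-limit set either equals }\{\tilde p_0\}\text{ or is contained in }\Lambda.\tag{8}
$$

*Step 2: a necessary condition for activity.* Consider an active orbit and let $D_*=\sup_n|\xi_n|$, so that $\inf_nU_n=F(D_*)$. The first equation of (7) gives
$$U_{n-1}\ge S-\min(d,D_*)+(1-\theta)F(D_*).$$
Taking the infimum, we find $\theta F(D_*)\ge S-\min(d,D_*)$. By (6), this is impossible if $D_*\ge d$. Hence

$$
D_*<d,\qquad\psi(D_*)\ge S,\qquad\text{where }\psi(t):=t+\theta F(t).\tag{9}
$$

Suppose that $S\ge\theta\alpha+1$. Then $\psi<S$ on $[0,1]$. Moreover, $\psi(d)<S$ and $\psi$ is convex on $[1,\infty)$, so $\psi<S$ on $[0,d]$. There is no active orbit, and statement 1 follows from (8).

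*Step 3: a box containing all active orbits.* Assume now that $S\le\theta\alpha-1$, and put $b=2/\alpha$ and $V_+=4\alpha/(9S^2)$. In Appendix A we check the following facts.

- **(A1)** There is $D\in(0,0.6\tau)$ such that $\psi(D)=S$ and $\psi<S$ on $(D,d]$.
- **(A2)** $S+D+\theta V_+\le\theta F(b)$.
- **(A3)** $|F'|\ge3.7$ on $[b,0.6\tau]$.

By (9) and (A1), an active orbit satisfies $|\xi_n|\le D<0.3S$. Thus $U_n\ge F(D)$, where $\theta F(D)=S-D$. We also have $V_n<d/4<0.2S$. The second equation of (7) gives

$$
\eta_n\le-S+0.2S-(S-D)\le-1.5S,\tag{10}
$$

and therefore $V_n\le V_+$. The first equation of (7) now gives $\theta\sup_nU_n\le S+D+\theta V_+$. By (A2), $(U,V)$ belongs to

$$
\mathcal B=[F(D),F(b)]^{\mathbb Z}\times[0,V_+]^{\mathbb Z}.
$$

In particular $b\le|\xi_n|\le D$, so the signs $\varepsilon_n=\operatorname{sign}\xi_n$ are well defined.

*Step 4: every sequence of signs occurs exactly once.* Let $\varphi$ be the inverse of $F|_{[0,\infty)}$. For $\varepsilon\in\{\pm1\}^{\mathbb Z}$, define $\mathcal T_\varepsilon(U,V)=(\hat U,\hat V)$ by

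$$
\begin{aligned}\hat U_{n-1}&=S+\varepsilon_n\varphi(U_n)+(PU)_n+(QV)_n,\\ \hat V_n&=F\big(-S+V_{n-1}-(PV)_n-(QU)_n\big).\end{aligned}
$$

On $\mathcal B$ we have $\varphi(U_n)\in[b,D]$. Using (A2), we get
$$
F(D)=S-D+(1-\theta)F(D)\le\hat U_{n-1}\le S+D+(1-\theta)F(b)+\theta V_+\le F(b).
$$
Since $V_+\le S/18$, the argument of $F$ in $\hat V_n$ is at most $-1.5S$, as in (10). Hence $\mathcal T_\varepsilon(\mathcal B)\subset\mathcal B$.

By (A3), $|\varphi'|\le1/3.7$ on $[F(D),F(b)]$. On $(-\infty,-1.5S]$ we have $|F'|\le2/27$. Use the norm $\max(\|U\|_\infty,4\|V\|_\infty)$ and recall that $4/9\le\theta<1/2$. The two components of $\mathcal T_\varepsilon$ have Lipschitz constants at most
$$
\frac1{3.7}+1-\theta+\frac\theta4<0.94,\qquad\frac2{27}(2+3\theta)<0.26.
$$
So $\mathcal T_\varepsilon$ has exactly one fixed point in $\mathcal B$. By Step 3 and (7), these fixed points are precisely the active orbits with $\eta\le-d$.

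Let $\pi(\varepsilon)$ be the state at time $0$ of the orbit with signs $\varepsilon$. We apply Lemma 2 with $N=2$ and the four symbols $(\operatorname{sign}x_0,\operatorname{sign}z_1)$. It shows that $\Lambda=\pi(\Sigma)\cup C\pi(\Sigma)$ is compact and that $C|_\Lambda$ is Devaney chaotic, with entropy $\log2$. The set $\Lambda$ misses the diagonal because $|\xi_n|<0.3S$ and $\eta_n\le-1.5S$.

By (8) and Poincaré recurrence, every invariant probability measure is carried by $\Lambda\cup\{\tilde p_0\}$. The variational principle completes the proof of statement 2.

*Step 5: the stable oscillation.* If $\theta\alpha=S+1/(4S)$, then $\xi_n\equiv0$, $\eta_n\equiv-2S$ solves (7). This is an orbit of period two.

A multiplier of modulus at least $1$ would give a nonzero solution of the variational equation that is bounded for $n\le0$. Such a solution satisfies the linearization of (7). Since $F'(0)=0$, we obtain
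$$
\sup_{n\le0}|\delta\eta_n|\le(2-\theta)F'(-2S)\sup_{n\le0}|\delta\eta_n|,\qquad\delta\xi=-F'(-2S)\,Q\,\delta\eta.
$$
As $0<F'(-2S)<1/32$, the solution vanishes, a contradiction. ∎

**Remark 1.** The values $\alpha=15$, $\mu=0.001$ are those considered in [3, 4]. For every $\sigma\in[-6.4,-5]$, the neuron is silent and the pair has entropy $\log2$.

**Remark 2.** If the slow variables are frozen, the two strands are independent. This is the known structure of Cournot maps, in which any two orbits of a one-dimensional map can be interleaved [11]. The slow variables force the average voltage to be $\sigma$. An isolated neuron has a single strand, which must then fall below threshold. In the pair, one strand can stay near $2\sigma$ while the other fires near $0$, and the average is still $\sigma$.

## 4. A strange attractor for two silent neurons

Theorem 1 does not assert that $\Lambda$ attracts a set of positive volume. For different neurons we can obtain observable chaos. We rescale a return map to the quadratic family, as is done near homoclinic tangencies [12], and then apply rank one theory.

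Recall that an *SRB measure* is an invariant probability measure with a positive Lyapunov exponent almost everywhere and with absolutely continuous conditional measures on unstable manifolds. We use the following case of the theorem in [13, Section 1].

**Theorem 2 (Wang–Young, 2008).** *Let $M=I\times\mathbb D^3$, where $I$ is a compact interval and $\mathbb D^3$ is the closed unit ball. Let $G_a\colon M\to I$ be a $C^3$ family such that each $G_a(\cdot,0)$ has the single critical point $0$. Assume that:*

- *$G_{a_*}(\cdot,0)$ is a Misiurewicz map sending $I$ into its interior (quadratic maps with a strictly preperiodic critical point are Misiurewicz);*
- *$\frac{d}{da}G_a(0,0)\ne\frac d{da}c(a)$ at $a_*$, where $c(a)$ is the continuation, with constant itinerary, of the point $G_{a_*}(0,0)$;*
- *$\partial_\zeta G_{a_*}(0,0)\ne0$, where $\zeta\in\mathbb D^3$.*

*Then every family of embeddings $T_a\colon M\to M$ that is sufficiently $C^3$-close to $(G_a,0)$, jointly in the point and the parameter, has an SRB measure for a set of $a$ of positive Lebesgue measure.*

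Some formulations also require bounded distortion of the Jacobian [14]. This will hold as well. We take

$$
G_a(u,\zeta)=a-u^2+\frac{\zeta_1}{10},\qquad I=[-1.7,1.7],\qquad a\in[1.53,1.56].\tag{11}
$$

Let $p(a)=(\sqrt{1+4a}-1)/2$ be the positive fixed point of $a-u^2$. At $a_*=1.5436\ldots$ the critical orbit is $0\mapsto a_*\mapsto-p\mapsto p$. Here $c(a)=\sqrt{a+p(a)}$, so $c'(a_*)=(1+p'(a_*))/(2a_*)<1$. Thus (11) satisfies the three assumptions.

**Theorem 3.** *Let $0<\mu<\nu<1/4$, $0<\beta\le3/4$ and $\rho=0$. There is an integer $N$ such that, for every sufficiently large $\alpha$, the following hold for a set of $\sigma$ of positive Lebesgue measure.*

1. *Both neurons are silent.*
2. *The map $C^N$ embeds a four-dimensional cell into its interior. It has there an ergodic SRB measure with one positive and three negative Lyapunov exponents, whose basin has positive volume.*

*The same conclusion holds for all $(\alpha,\beta,\mu,\nu,\rho)$ sufficiently close to any such choice.*

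*Proof.* Let $\lambda$ be the larger eigenvalue of $A_\mu$. Since $\mu<\nu$, we can choose $\kappa<\lambda$ larger than the other eigenvalue of $A_\mu$ and than both eigenvalues of $A_\nu$. Then
$$g_k=-c_0\lambda^k+O(\kappa^k),\quad c_0>0,\qquad h_k=O(\kappa^k).$$
In Steps 1 and 3, the implied constants do not depend on $k$ or $N$.

Put $X=(x-\sigma)/\alpha$, $Y=(y-\sigma)/\alpha+1$ and $\chi=1-f$. The map $C$ becomes

$$
X'=Y-\chi(z),\quad Y'=Y-\mu X,\quad z'=\beta f(\sigma+\alpha X)+\omega,\quad\omega'=\omega-\nu z.\tag{12}
$$

*Step 1: a reference cycle.* In (12), replace $f(\sigma+\alpha X_n)$ by $1$ for $n\in N\mathbb Z$ and by $0$ otherwise. The resulting system has a unique $N$-periodic solution $\bar e_n=(\bar X_n,\bar Y_n,\bar z_n,\bar\omega_n)$. For $1\le k\le N$,
$$
\bar z_k=\beta\sum_{m\ge0}h_{k+mN}=\beta h_k+O(\kappa^N),\qquad\bar X_k=-\sum_{j\ge1}g_j\chi(\bar z_{k-j}).
$$
Since $\chi(\beta h_j)=O(\kappa^{2j})$, the response to a single spike is
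$$
r_k:=-\sum_{j=1}^{k-1}g_{k-j}\chi(\beta h_j)=\Phi\lambda^k+O(\kappa^k),\qquad\Phi=c_0\sum_{j\ge1}\lambda^{-j}\chi(\beta h_j)>0.
$$
We have $\chi(\bar z_k)=\sum_{m\ge0}\chi(\beta h_{k+mN})+O(\kappa^N)$, and so $\bar X_k=\sum_{m\ge0}r_{k+mN}+O(\kappa^N)$. This gives

$$
\bar X_N=\frac{\Phi\lambda^N}{1-\lambda^N}+O(\kappa^N),\qquad\bar X_k-\bar X_N=r_k-\Phi\lambda^N\frac{1-\lambda^k}{1-\lambda^N}+O(\kappa^N).\tag{13}
$$

In particular, $\bar X_N>0$ for large $N$.

We claim that, for large $N$, $\bar X_k\ne\bar X_N$ whenever $0<k<N$. By (13), the difference is at least $\Phi(1-\lambda)\lambda^k-O(\kappa^k)$. This is positive for $k\ge k_0$, where $k_0$ does not depend on $N$. For each $k<k_0$, either the difference tends to $r_k\ne0$, or $r_k=0$ and it is asymptotic to $-\Phi\lambda^N(1-\lambda^k)$. The claim follows.

*Step 2: the limit $\alpha\to\infty$ at fixed $N$.* Set $\sigma=-\alpha\bar X_N+t/\alpha$. At time $k$, write the state as $\bar e_k+\alpha^{-2}w$, with $w=(w_1,\dots,w_4)$. Then
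$$x=\alpha(\bar X_k-\bar X_N)+\frac{w_1+t}{\alpha}.$$
Consequently,
$$
f(x)=\begin{cases}1-\alpha^{-2}(w_1+t)^2+O(\alpha^{-4}),&k=0,\\ \alpha^{-2}(\bar X_k-\bar X_N)^{-2}+O(\alpha^{-4}),&0<k<N.\end{cases}
$$
The remainders are $O(\alpha^{-4})$ in $C^3$ on bounded sets of $(w,t)$. Hence the $k$-th step of (12) converges in $C^3$ to

$$
w\mapsto L_0w-\beta(w_1+t)^2\mathbf e_3\quad(k=0),\qquad w\mapsto L_kw+\text{const}\quad(0<k<N),\tag{14}
$$

where $\mathbf e_3=(0,0,1,0)^T$ and
$$
L_k=\begin{pmatrix}A_\mu&f'(\bar z_k)E\\0&A_\nu\end{pmatrix},\qquad E=\operatorname{diag}(1,0).
$$
So $C^N$ converges to
$$
H(w)=Lw-\beta(w_1+t)^2q+\bar w,\qquad L=L_{N-1}\cdots L_0,\quad q=L_{N-1}\cdots L_1\mathbf e_3,
$$
with a constant vector $\bar w$ that does not depend on $t$.

*Step 3: the limit $N\to\infty$.* The triangular form of the matrices $L_k$ gives $\|L\|,\|q\|=O(\lambda^N)$. Moreover,
$$
q_1=\sum_{k=1}^{N-1}g_{N-k}f'(\bar z_k)h_k=\Psi\lambda^N+O(\kappa^N),\qquad\Psi=-c_0\sum_{k\ge1}\lambda^{-k}f'(\beta h_k)h_k.
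$$
Since $zf'(z)<0$ for $z\ne0$, we have $\Psi>0$. Thus $\gamma=\beta q_1$ is of exact order $\lambda^N$, and $v=q/q_1$ is bounded.

Define
$$w^*=(\mathrm{Id}-L)^{-1}\bar w,\qquad a=\gamma(t+w_1^*),\qquad W=\gamma(w-w^*)+av.$$
Then $W_1=\gamma(w_1+t)$, and $H$ takes the form
$$
W\mapsto(a-W_1^2)\,v+L(W-av).
$$

On the hyperplane $\{W_1=0\}$, consider the functional $\ell(\zeta)=(L\zeta)_1$. It has norm $O(\lambda^N)$, and it is nonzero because $(A_\mu^N)_{12}>0$. Write $W=uv+K\zeta$, with $\zeta$ in this hyperplane and $K=1/(10\|\ell\|)$. Choose orthonormal coordinates on the hyperplane in which $K\ell(\zeta)=\zeta_1/10$. Since $K\to\infty$, the map $H$ becomes

$$
(u,\zeta)\mapsto\big(G_a(u,\zeta),0\big)+O(\lambda^N),
$$

with $G_a$ as in (11). The error is affine in $(u,\zeta,a)$, so it is also $O(\lambda^N)$ in $C^3$. For large $N$, $H$ maps $M$ into its interior.

*Step 4: injectivity.* The steps in (14) with $k>0$ are affine, with determinant $\mu\nu$. The image of the step $k=0$ determines the two quantities
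$$\mu w_1+f'(\bar z_0)w_3,\qquad\nu w_3-\beta(w_1+t)^2.$$
Hence it determines $\mu\nu w_1+\beta f'(\bar z_0)(w_1+t)^2$.

On $M$ we have $|w_1+t|\le1.7/\gamma=O(\lambda^{-N})$, while $f'(\bar z_0)=O(\kappa^N)$. The derivative of the last expression with respect to $w_1$ is therefore
$$\mu\nu+2\beta f'(\bar z_0)(w_1+t)=\mu\nu+O\big((\kappa/\lambda)^N\big)>0.$$
So the image determines $w_1$, then $w_3$, and then $w_2$ and $w_4$. The same derivative is the Jacobian determinant of this step. It follows that $H$ is an embedding of $M$ with almost constant Jacobian.

*Step 5: conclusion.* Fix a large $N$, and then take $\alpha$ large. By Steps 2–4, the family $C^N$ satisfies Theorem 2 in the coordinates $(u,\zeta)$. Since $\sigma$ is a nonconstant affine function of $a$, we obtain an SRB measure for a set of $\sigma$ of positive measure. We replace it by a typical ergodic component, which is again an SRB measure.

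The derivative of $C^N$ is uniformly close to a bounded family of matrices of rank one, so it contracts areas. The other three exponents are therefore negative. An ergodic SRB measure without zero exponents has a basin of positive volume [15].

Finally, $\sigma=-\alpha\bar X_N+O(1/\alpha)<-2\alpha^{1/3}$ and $\beta<4/(3\sqrt3)$. Both neurons are silent by Proposition 1. All the conditions used in this step are open in $(\alpha,\beta,\mu,\nu,\rho)$. ∎

## 5. Suppression of Devaney chaos under cross-coupling

For identical neurons the diagonal is invariant and carries a copy of $R$, so chaos cannot be lost. We now show that it can be lost completely for different neurons. We first produce chaotic neurons by an anti-integrable argument in the spirit of Aubry and Abramovici [16].

**Lemma 3.** *Let $\mu\in(0,1)$, $s\in\mathbb R$ and $N\ge2$, and put $\Gamma_j=\sum_{m\ge0}g_{j+mN}$ for $1\le j\le N$. Suppose that*
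$$
u_*:=-s/\Gamma_N\in(0,1),\qquad\Gamma_j\ne\Gamma_N\ \ (j<N),\qquad|g_N|\ne\mu^{N-1}.
$$
*Then $R$ is chaotic for $\sigma=s\alpha$ and all sufficiently large $\alpha$.*

*Proof.* For $u\in\ell^\infty(\mathbb Z)$, let $X_n(u)=s+\sum_kg_ku_{n-k}$. Given $\varepsilon\in\{\pm1\}^{\mathbb Z}$, consider the system

$$
X_{mN}(u)=\frac{\varepsilon_m}{\alpha}\sqrt{\frac1{u_{mN}}-1}\quad(m\in\mathbb Z),\qquad u_n=f(\alpha X_n(u))\quad(n\notin N\mathbb Z).\tag{15}
$$

For any solution, $x_n=\alpha X_n(u)$ satisfies $f(x_n)=u_n$. So it defines a complete orbit of $R$.

Let $\bar u$ equal $u_*$ on $N\mathbb Z$ and $0$ elsewhere. Then $X_j(\bar u)=(\Gamma_j-\Gamma_N)u_*$ for $1\le j\le N$, and this vanishes only for $j=N$. Write (15) as $\mathcal M(u-\bar u)=\mathcal N_\varepsilon(u)$, where $\mathcal N_\varepsilon$ collects the right-hand sides. On a small fixed ball around $\bar u$, the size and the Lipschitz constant of $\mathcal N_\varepsilon$ are $O(1/\alpha)$, uniformly in $\varepsilon$.

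The linear operator $\mathcal M$ is block triangular. One diagonal block is the identity, and the other is convolution with $(g_{mN})_{m\ge1}$. By the Cayley–Hamilton theorem and $(A_\mu^{-1})_{11}=1/\mu$, the symbol of this convolution is
$$
\sum_{m\ge1}g_{mN}t^m=\frac{g_Nt-\mu^{N-1}t^2}{\det(\mathrm{Id}-tA_\mu^N)}.
$$
This rational function has no zeros or poles on $|t|=1$. Hence $\mathcal M$ is invertible on $\ell^\infty(\mathbb Z)$.

For large $\alpha$, the contraction principle gives a unique solution of (15) in the ball. It satisfies $\operatorname{sign}x_{mN}=\varepsilon_m$, and Lemma 2 applies. ∎

**Theorem 4.** *Let $\mu\in(0,1/50]$, $\nu=0.9$, $\sigma=0.45\alpha$ and $\rho=-1.2\beta$. For all sufficiently large $\alpha$ and $\beta$, both neurons are chaotic, while their cross-coupling is silent.*

*Proof.*

*Step 1: the neurons are chaotic.* For the first neuron we use Lemma 3 with $N=2$. By (4), $\Gamma_1=\theta=-\Gamma_2$. Furthermore, $u_*=0.45(2+\mu)<1$ and $g_2=0\ne\mu$.

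For the second neuron we take $N=6$, with $h$ in place of $g$. Here $h_6=0.72\ne0.9^5$. The numbers $\Gamma_j$ solve
$$
\Gamma_{j+2}=\Gamma_{j+1}-\nu\Gamma_j\ \ (1\le j\le4),\qquad\Gamma_1=\Gamma_6-\nu\Gamma_5+1,\qquad\Gamma_2=\Gamma_1-\nu\Gamma_6-1.
$$
Elimination gives the exact equations $3.52\,\Gamma_6+1.7\,\Gamma_2=7.2$ and $1.99\,\Gamma_2-1.729\,\Gamma_6=0.81$. To three decimals,
$$
(\Gamma_1,\dots,\Gamma_6)=(3.711,\ 1.539,\ -1.801,\ -3.186,\ -1.565,\ 1.302).
$$
Thus $u_*=1.2/\Gamma_6\in(0,1)$, and Lemma 3 applies again.

*Step 2: the second neuron cannot fire often.* Consider a complete orbit of $C$ and let $Z_n=z_n/\beta$. From (2),

$$
Z_{n+2}-Z_{n+1}+\nu Z_n=-1.08+f(x_{n+1})-f(x_n)\le-0.08.\tag{16}
$$

We claim that $|Z_n|\le1/40$ holds at no more than two of any five consecutive times.

Suppose that it holds at times $n$, $n+i$ and $n+j$, with $0<i<j\le4$. The following table gives a polynomial $\Pi$ with positive coefficients such that $\Pi(t)(t^2-t+\nu)$ contains only the monomials $1$, $t^i$ and $t^j$.

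| $(i,j)$ | $\Pi(t)$ |
|---|---|
| $(1,2)$ | $1$ |
| $(1,3)$ | $t+1$ |
| $(2,3)$ | $t+\nu$ |
| $(1,4)$ | $t^2+t+1-\nu$ |
| $(2,4)$ | $t^2+t+\nu$ |
| $(3,4)$ | $(1-\nu)t^2+\nu t+\nu^2$ |

Add the shifts of (16), weighted by the coefficients of $\Pi$. The result is at most $-0.08\,\Pi(1)$. On the other hand, it involves only $Z_n$, $Z_{n+i}$ and $Z_{n+j}$, with coefficients of total modulus less than $3\Pi(1)$. So it is at least $-0.075\,\Pi(1)$. This contradiction proves the claim.

*Step 3: the first neuron never fires.* By Step 2, $f(z_n)\le(40/\beta)^2$ except for at most two of any five consecutive times. Split the indices $k\ge3$ into blocks of five and use (5):
$$
\sum_{k\ge3}|g_k|f(z_{n-k})\le\Big(\frac{40}\beta\Big)^2+2\sum_{m\ge0}|g_{3+5m}|\le\Big(\frac{40}\beta\Big)^2+2\mu+\frac25.
$$
Since $2\mu+2/5\le0.44$, the first equation of (3) gives $x_n\ge\alpha/200$ for all $n$, provided that $\beta$ is large. The second equation then gives $|Z_n+1.2|\le\|h\|_1(200/\alpha)^2$. So $z_n\le-\beta$ for all $n$, provided that $\alpha$ is large.

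We apply Lemma 1 with $I=[\alpha/200,\infty)$ and $J=(-\infty,-\beta]$. The product in its hypothesis is $O(\alpha^{-2}\beta^{-2})$. Hence $\tilde p_0$ is the only complete orbit, and $C$ is silent. ∎

**Remark 3.** The chaotic sets in Theorem 4 do not come from snap-back repellers at the fixed points of the neurons, which are stable for large $\alpha$ and $\beta$. The theorem shows that Devaney chaos is not preserved in general for different neurons. It does not decide what happens under the stronger snap-back hypothesis of [4].

## 6. Conclusions

We showed that chaos of the neurons is neither necessary nor sufficient for chaos of their cross-coupling. For identical silent neurons with $\mu\le1/4$ and $\sigma\le-2\alpha^{1/3}$, we located the onset of chaos within distance $1$ of $|\sigma|=\alpha/(2+\mu)$, and we described the limit sets on both sides of this window. For suitable different silent neurons, we proved that the coupling creates a strange attractor with an SRB measure. We also gave a pair of chaotic neurons that the coupling brings to rest from every initial condition.

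Two questions remain open. The first is whether two *identical* silent neurons can have a strange attractor. The window left by Theorem 1, which contains a stable oscillation, is the natural place to look for one. The second is whether the suppression in Theorem 4, where $\nu=0.9$, can also occur when both $\mu$ and $\nu$ are small.

## Appendix A. Computational details in the proof of Theorem 1

We assume that $2\tau\le S\le\theta\alpha-1$, and we put $\Delta=\theta\alpha-S\ge1$. Since $\theta<1/2$, we have $\tau^3>4\tau+2$. Hence
$$\tau>2.2,\qquad S>4.4,\qquad\alpha>10.6.$$

**Proof of (A1).** We have $\psi(0)=\theta\alpha>S$ and $\psi(0.6\tau)<0.6\tau+\tau/0.72<2\tau\le S$. Let $D\in(0,0.6\tau)$ be the first zero of $\psi-S$. The function $\psi$ is strictly concave on $[0,1/\sqrt3]$ and convex afterwards, and $\psi(d)<S$.

If $D\ge1/\sqrt3$, convexity gives $\psi<S$ on $(D,d]$. Otherwise, concavity gives this inequality on $(D,1/\sqrt3]$, and convexity extends it up to $d$.

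**Proof of (A2).** The equation $\psi(D)=S$ can be written as
$$\Delta=D\big((S-D)D-1\big).$$
If $2/3<D<0.3S$, then $(S-D)D\ge\frac23\left(S-\frac23\right)>2.48$, and so $D<0.68\Delta$. The same bound is immediate if $D\le2/3$. Furthermore,
$$
\theta V_+=\frac{4(S+\Delta)}{9S^2}<0.102+0.023\Delta,\qquad\theta\big(\alpha-F(b)\big)\le\theta\alpha b^2<\frac2\alpha<0.189.
$$
Adding the three bounds, we find
$$D+\theta V_++\theta\big(\alpha-F(b)\big)<0.291+0.703\Delta\le\Delta.$$
This is (A2).

**Proof of (A3).** On $(0,\infty)$, the function $|F'|$ first increases and then decreases. It is therefore enough to check the endpoints:
$$
|F'(b)|=\frac4{(1+4\alpha^{-2})^2}>3.7,\qquad|F'(0.6\tau)|=\frac{1.2}{(0.36+\tau^{-2})^2}>3.7.
$$

## References

[1] B. Ibarz, J. M. Casado, M. A. F. Sanjuán, Map-based models in neuronal dynamics, Phys. Rep. 501 (2011) 1–74.

[2] N. F. Rulkov, Regularization of synchronized chaotic bursts, Phys. Rev. Lett. 86 (2001) 183–186.

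[3] P. Ge, H. Cao, Chaos in the Rulkov neuron model based on Marotto's theorem, Int. J. Bifurcation Chaos 31 (2021).

[4] S. Disca, On a cross-coupling of Rulkov neural maps, arXiv:2607.22318 (2026).

[5] S. Smale, A mathematical model of two cells via Turing's equation, in: Lectures on Mathematics in the Life Sciences 6, Amer. Math. Soc., 1974.

[6] F. Drubi, S. Ibáñez, J. A. Rodríguez, Coupling leads to chaos, J. Differential Equations 239 (2007) 371–385.

[7] E. Nijholt, T. Pereira, F. C. Queiroz, D. Turaev, Chaotic behavior in diffusively coupled systems, Comm. Math. Phys. 401 (2023); arXiv:2308.10472.

[8] B. B. Le, Asymmetric coupling of nonchaotic Rulkov neurons: Fractal attractors, quasimultistability, and final state sensitivity, arXiv:2412.16189 (2024).

[9] J. Almeida, D. Peralta-Salas, M. Romera, Can two chaotic systems give rise to order?, Physica D 200 (2005) 124–132.

[10] J. Banks, J. Brooks, G. Cairns, G. Davis, P. Stacey, On Devaney's definition of chaos, Amer. Math. Monthly 99 (1992) 332–334.

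[11] G. I. Bischi, C. Mammana, L. Gardini, Multistability and cyclic attractors in duopoly games, Chaos Solitons Fractals 11 (2000) 543–564.

[12] L. Mora, M. Viana, Abundance of strange attractors, Acta Math. 171 (1993) 1–71.

[13] Q. Wang, L.-S. Young, Toward a theory of rank one attractors, Ann. of Math. 167 (2008) 349–480.

[14] W. Ott, M. Stenlund, From limit cycles to strange attractors, Comm. Math. Phys. 296 (2010) 215–249.

[15] C. Pugh, M. Shub, Ergodic attractors, Trans. Amer. Math. Soc. 312 (1989) 1–54.

[16] S. Aubry, G. Abramovici, Chaotic trajectories in the standard map. The concept of anti-integrability, Physica D 43 (1990) 199–219.
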